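# Inference with Randomized Regression Trees beyond Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Regression Trees (RRT) choose each split by maximizing a noisy gain. Bakshi, Huang, Panigrahi and Dempsey derived an exact pivot for a leaf mean, conditional on the fitted tree, for Gaussian errors with a known common variance. We prove a finite-sample guarantee for independent errors satisfying a Bernstein moment condition. The errors may be discrete, skewed and heteroscedastic, and their variances may be estimated from the data that grew the tree. For typical trees of at most logarithmic depth, the pivot for a leaf of size $n_R$ is conditionally uniform up to an error of $n_R^{-1/2}$ times logarithmic factors. The pivot remains valid when the randomization is lowered from constant order to $n^{-1/2}$ times logarithmic factors. This exponent is sharp: below $n^{-1/2}$, conditional coverage can be arbitrarily close to zero for a tree of depth two.

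## 1 Introduction

The leaves of a regression tree are chosen using the responses, so confidence intervals for their means must account for selection. Bakshi et al. (2024) do this by adding independent noise of scale $\tau$ to the gains in the CART algorithm. Their main result, Theorem 4.2, is a pivot that is exactly uniform given the tree when $Y\sim\mathcal N(\mu,\sigma^2I_n)$ and $\sigma$ is known. They report good behavior under Laplace errors and leave other data types to future work.

An ordinary central limit theorem does not settle the matter. With $n$ observations and $p$ predictors, each node compares up to $np$ highly correlated gains. The probability of the fitted tree can be far smaller than the error of a normal approximation. Moreover, as $\tau$ decreases, the pivot becomes sensitive to single observations.

Our main result, Theorem 4.5, addresses these difficulties. For a leaf $R$ with ancestors $P_1,\dots,P_L$ and variances of constant order, it bounds the conditional Kolmogorov distance of the pivot from uniformity by a multiple of

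$$
\frac{\ell^{3/2}}{\sqrt{n_R}}+\ell^{5/2}\sum_{j=1}^L\frac{1}{\tau_{P_j}\sqrt{n_{P_j}}}.
$$

Here $\ell$ measures the rarity of the path to $R$, and $\ell=O(L\log(np))$ with high probability when the means are bounded. The result has three main features.

1. **No parametric model is needed.** The design and the mean function are arbitrary, and the errors need not have a density or a common law. The depth and the number of predictors may grow, and the number of leaves does not enter the bound. For equal variances, the result applies to the original RRT pivot without modification.

2. **Variances may be unknown and unequal.** A weighted version of the pivot accepts estimates from the same data. If the mean is constant on the leaf, squared residuals give the same rate as the true variances.

3. **Much less randomization suffices.** Noise of polylogarithmic size on the sum-of-squares scale is enough, whereas a constant $\tau$ corresponds to noise of order $\sqrt n$. Theorem 5.1 shows that the pivot can fail if the noise on this scale tends to zero.

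## 2 Worked Example and Related Work

**Example.** Let the responses be independent Poisson counts whose means lie between two positive constants and are otherwise unrestricted. Grow an RRT of depth three, with leaves of size at least $n/100$ and with $p$ polynomial in $n$. Use the pivot (3) below with weights $w_i=Y_i$. Section 4.3 gives the following guarantees, conditional on any tree outside a set of total probability $1/n$.

- For constant $\tau$, each interval has coverage $1-\alpha+O(n^{-1/2}\log^{5/2}n)$. With high probability its length is $O(n^{-1/2}\log^{3/2}n)$.
- For $\tau_P=(\log n)^4/\sqrt{n_P}$, coverage is $1-\alpha+O(\log^{-3/2}n)$.

At a node $P$, the chosen split falls short of the best reduction in the sum of squares by $O(\tau_P\sqrt{n_P\log(np)})$ in expectation. The second choice of $\tau_P$ lowers this bound from order $\sqrt{n\log n}$ to order $\log^{9/2}n$.

**Other related work.** Neufeld et al. (2022) give exact inference for non-randomized CART under Gaussian errors. Nakamura (2026b) treats interaction trees with Gaussian errors of known unequal variances. For binary responses, Nakamura (2026a) gives exact tests of homogeneity within a node. These do not cover averages of heterogeneous means.

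The closest non-Gaussian result is that of Bakshi and Panigrahi (2025), who prove asymptotic validity for Bernoulli responses when splits are drawn by the exponential mechanism. Bakshi et al. (2026) use that mechanism to select among asymptotically linear statistics. Earlier limit theory for randomized selection includes Tian and Taylor (2018) and Panigrahi (2023). We add an explicit finite-sample bound for general error laws with all cutpoints as candidates, and we determine the order of randomization it requires. The theory of Bakshi and Panigrahi allows other impurity measures and arbitrarily rare trees. Our bound concerns squared error and is uninformative for exponentially rare paths.

Our proof uses the method of Stein (1972). For errors with a Stein kernel, the remainder in Stein's identity is a centered sum that a maximal inequality can control; see Fang and Koike (2021). Discrete laws have no such kernel. We obtain a substitute by inverting the cumulant expansion of Barbour (1986) and keeping logarithmically many terms.

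## 3 RRT algorithm and model

### 3.1 RRT algorithm

The design $X\in\mathbb R^{n\times p}$ is fixed. We identify a region $P$ with the set of its $n_P$ observations. Each of its at most $np$ candidate splits $s$ is an axis-parallel cut into nonempty sets $D,D'$, with gain

$$
G(y;P,s)=n_P^{-1/2}\left(n_D\bar y_D^2+n_{D'}\bar y_{D'}^2-n_P\bar y_P^2\right).
$$

The algorithm selects the maximizer of $G(Y;P,s)+\tau_PW_P(s)$, where the $W_P(s)$ are independent standard normal variables, independent of $Y$. All results in Section 4 also hold for standard Gumbel variables, which give the exponential mechanism.

The candidates, the scale $\tau_P>0$ and the decision to stop may depend on $X$ and on the splits above $P$, but not otherwise on $Y$. This includes limits on depth and node size. We write $\bar S$ for the fitted tree.

### 3.2 Model

Let $Y_i=\mu_i+\epsilon_i$, with independent centered errors of variances $\sigma_i^2$. We assume that, for some $b>0$,

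$$
\sigma_i\le b,\qquad \mathbb E|\epsilon_i|^k\le \tfrac12\,k!\,\sigma_i^2b^{k-2}\quad(k\ge3). \tag{1}
$$

This covers bounded, Gaussian, Laplace and Poisson errors. The analyst need not know $b$. As in Bakshi et al. (2024), the target for a leaf $R$ is $\mu_R=n_R^{-1}\sum_{i\in R}\mu_i$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If the $\xi_i$ are independent and $\sum_i\mathbb E|\xi_i|^k\le\frac12k!\,v_0b_0^{k-2}$ for all $k\ge2$, then

$$
\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>\sqrt{2v_0t}+b_0t\Big)\le2e^{-t}.
$$

## 4 Finite-sample pivot for inference

### 4.1 Conditional distribution and the pivot

Fix a possible tree $\bar s$ and a leaf $R$ with ancestors $P_1,\dots,P_L$, where $L\ge1$. Let $\Lambda(y)$ be the probability that the $L$ splits leading to $R$ are selected when $Y=y$.

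As Bakshi et al. (2024) observed, the probability of the whole tree is $\Lambda(y)$ times factors that do not involve $y_R$. Hence the law $\mathbb Q$ of $Y_R$ given $\bar S=\bar s$ and $Y_{R^c}$ satisfies

$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{\Lambda}{\pi_R},\qquad \pi_R=\mathbb E[\Lambda(Y)\mid Y_{R^c}]. \tag{2}
$$

Except in Corollary 4.7, we hold $Y_{R^c}$ fixed throughout this section.

For weights $w_i\ge0$ supported on $R$, with total $|w|$, define

$$
U_w(\theta)=\frac{\int_{-\infty}^0\Lambda(Y+tw)\exp\{-tn_R(\bar Y_R-\theta)-t^2|w|/2\}\,dt}{\int_{-\infty}^\infty\Lambda(Y+tw)\exp\{-tn_R(\bar Y_R-\theta)-t^2|w|/2\}\,dt}, \tag{3}
$$

with $U_0=1/2$. For $w_i=\sigma^2$, a change of variables shows that this is the pivot of Bakshi et al. (2024). For $w_i=\sigma_i^2$, it uses the usual direction for a non-spherical covariance (Lee et al., 2016). Since $U_w$ is monotone in $\theta$, the set

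$$
\widehat C_R=\{\theta:\alpha/2\le U_w(\theta)\le1-\alpha/2\}
$$

is an interval.

Let $D_0$ be the range of the numbers $(\mu_i)_{i\in R}$ and $(Y_i)_{i\notin R}$ taken together. Put

$$
V=\sum_{i\in R}\sigma_i^2,\qquad h_j=\tau_{P_j}\sqrt{n_{P_j}},\qquad \ell=\max\Big\{\log\frac{3np}{\pi_R},\ \frac{D_0}{b}\Big\}.
$$

We assume $V>0$. Our error rate is

$$
\eta=\frac{b\,\ell^{3/2}}{\sqrt V}+b^2\ell^{5/2}\sum_{j=1}^L\frac1{h_j}. \tag{4}
$$

### 4.2 A Berry–Esseen bound for the pivot

We prepare for the main theorem with two lemmas and two propositions. Proofs not given here are in the Supplementary Material.

For a function $F$ analytic near $x\in\mathbb R^d$, define

$$
[F]_{x,\delta}=\sum_{k\ge1}\frac{\delta^k}{k!}\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}F(x)|.
$$

This is the sum of the absolute Taylor coefficients of $z\mapsto F(x+\delta z)-F(x)$. We use three elementary properties of power series.

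- The norm $|F(x)|+[F]_{x,\delta}$ is submultiplicative, and $[F]_{x,\delta}/\delta$ is nondecreasing in $\delta$.
- If each component of $g$ has $[g_s]_{x,\delta}\le\delta'$, then $[F\circ g]_{x,\delta}\le[F]_{g(x),\delta'}$.
- If $F$ is real-analytic on $\mathbb R^d$ and $[F]_{x,\delta}<\infty$, then $F$ extends holomorphically to the polydisc of radius $\delta$ about $x$. There it differs from $F(x)$ by at most $[F]_{x,\delta}$.

Let $\lambda_j(g^j)$ be the probability that the observed split wins at $P_j$ when the gains, divided by $\tau_{P_j}$, form the vector $g^j$. Put $\lambda(g)=\prod_j\lambda_j(g^j)$. The first lemma controls all derivatives of this probability relative to its value.

**Lemma 4.1.** *Let $a\ge1$ and $e^{a^2}\ge np$.*

*(i) Each $\lambda_j$ is log-concave and real-analytic. For $\delta\le1/(32a)$,*
$$[\lambda_j]_{g,\delta}\le Ca\delta\{\lambda_j(g)+e^{-a^2}\}.$$

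*(ii) Let $\beta=a\sum_j\delta_j\le c$. If the components of analytic maps $g^j$ satisfy $[g^j_s]_{x,\delta}\le\delta_j$, then*
$$[\lambda\circ g]_{x,\delta}\le C\beta\{\lambda(g(x))+e^{-a^2}\}.$$
*Likewise, $|\lambda(\tilde g)-\lambda(g)|\le C\beta\{\lambda(g)+e^{-a^2}\}$ whenever $\|\tilde g^j-g^j\|_\infty\le\delta_j$ for all $j$.*

The second lemma replaces Gaussian integration by parts. Every correction term carries the centered factor $\epsilon$, which will produce cancellation across observations.

**Lemma 4.2.** *Let $\epsilon$ be centered with variance $\sigma^2$ and satisfy (1) with $b=1$. There are real numbers $q_0=1,q_1,q_2,\dots$, with $|q_k|\le10^k$, that have the following property. For an integer $m\ge1$, let $\rho=80m$ and*

$$
\mathcal Dg(z)=\sigma^2g'(z)-z\sum_{k=0}^mq_kg^{(k)}(z).
$$

*If $g$ is holomorphic near the disc $|z|\le\rho$ and bounded there by $1$, then $|\mathcal Dg(z)|\le\rho$ for $|z|\le\rho/4$, and*

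$$
\big|\mathbb E[\mathcal Dg(\epsilon);\,|\epsilon|\le\rho/4]\big|\le C\rho2^{-m}.
$$

*Proof.* If $\sigma=0$, take $q_k=0$ for $k\ge1$. Otherwise let $M(t)=\mathbb Ee^{t\epsilon}$. For complex $|t|\le1/5$, condition (1) gives $|M(t)|\le1.025$ and

$$
\Big|\frac{M'(t)}{\sigma^2t}-1\Big|\le\sum_{k\ge1}\frac{k+2}2\,5^{-k}<0.41.
$$

Thus $q(t)=\sigma^2tM(t)/M'(t)$ is holomorphic and bounded by $2$ on this disc. Its Taylor coefficients satisfy $q_0=1$ and $|q_k|\le10^k$.

For $g(z)=e^{tz}$ we have

$$\mathbb E\,\mathcal Dg(\epsilon)=M'(t)\sum_{k>m}q_kt^k=O(t^{m+2}).$$

Differentiating at $t=0$ shows that $\mathbb E\,\mathcal Dg(\epsilon)=0$ for every polynomial $g$ of degree at most $m$.

If $|g|\le1$ on the smaller disc $|z|\le\rho/2$, Cauchy's estimate gives $|g^{(k)}(z)|\le(4m/\rho)^k=20^{-k}$ for $|z|\le\rho/4$ and $k\le m$. Hence $|\mathcal Dg(z)|\le\rho$ there.

Now let $g$ be as in the statement, with Taylor polynomial $g_m$ of degree $m$. Its $j$th coefficient is at most $\rho^{-j}$ in modulus, so $|g-g_m|\le2^{-m}$ on $|z|\le\rho/2$. Therefore $|\mathcal D(g-g_m)|\le\rho2^{-m}$ on $|z|\le\rho/4$. For all real $z$,

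$$|g_m^{(k)}(z)|\le(m/\rho)^k(1+|z|/\rho)^m\le80^{-k}e^{|z|/80},$$

so $|\mathcal Dg_m(z)|\le Ce^{|z|/4}$. Since (1) implies $\mathbb Ee^{|\epsilon|/2}\le2$, we get $\mathbb E[|\mathcal Dg_m(\epsilon)|;|\epsilon|>\rho/4]\le Ce^{-\rho/16}$. Combining this with $\mathbb E\,\mathcal Dg_m(\epsilon)=0$ proves the claim. $\square$

We next fix notation for the proofs. Rescaling $Y$ by $b$ and $\tau_P$ by $b^2$, and then translating, we may take $b=1$, $|\mu_i|\le\ell$ on $R$, and $|Y_i|\le\ell$ off $R$. We may also assume that $\eta$ is below a small absolute constant, since the main theorem is otherwise trivial. Both propositions use these conventions. They imply

$$\ell^3\le V\le n\le e^\ell,\qquad e^{-\ell}\le\min(\eta,\pi_R).$$

Set $a=48\sqrt\ell$, $m=\lceil8\ell\rceil$ and $\rho=80m$. Let

$$
T(y)=V^{-1/2}\sum_{i\in R}(y_i-\mu_i),\qquad v_i=V^{-1/2}\sigma_i^2\,\mathbf 1\{i\in R\},
$$

$$
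\Psi_r(y)=\Lambda(y+rv)e^{-rT(y)-r^2/2},\qquad A=\int_{-a}^0\Psi_r\,dr,\qquad B=\int_0^a\Psi_r\,dr.
$$

Apart from truncation of the integrals, $A/(A+B)$ is the pivot with the true variances. We study it on the compact set

$$
\mathcal G=\Big\{y_R:\ \max_{i\in R}|y_i-\mu_i|\le12\ell,\ \ |T(y)|\le12\sqrt\ell,\ \ \Lambda(y)\ge e^{-12\ell}\Big\}.
$$

By (2), $\mathbb Q\le e^\ell\,\mathbb P$ and $\mathbb Q(\Lambda<e^{-12\ell})\le e^{-11\ell}$. Bernstein's inequality with $t=8\ell$ then gives

$$\mathbb Q(\mathcal G^c)\le Ce^{-6\ell}. \tag{5}$$

Let $\mathcal J$ be the family of nonempty intersections of $R$ with axis-parallel half-spaces. It contains $R$, and $|\mathcal J|\le2np\le e^\ell$. Write $x_J=\sum_{i\in J}y_i$, with $x_\emptyset=0$. Up to a term common to all candidates at $P_j$, the scaled gain of a split is

$$
g^j_s=\frac1{h_j}\sum_{D\text{ a child of }s}\frac1{n_D}\Big(x_{D\cap R}+\sum_{i\in D\setminus R}y_i\Big)^2. \tag{6}
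$$

This formula defines $\Lambda$, and hence $\Psi_r$, $A$ and $B$, as positive real-analytic functions of $x\in\mathbb R^{\mathcal J}$. We write $[F]$ for $[F]_{x,2\rho}$ in these coordinates.

**Proposition 4.3.** *On $\mathcal G$,*

$$
[\Lambda]\le C\eta\Lambda,\qquad[A]\le C\eta A,\qquad[B]\le C\eta B,\qquad ce^{-13\ell}\le\min(A,B)\le2\Lambda.
$$

*Moreover, for $y\in\mathcal G$, any vector $\xi$ supported on $R$ and all real $r$,*

$$
\Lambda(y+r\xi)\le\Lambda(y)\exp\big\{r\,\partial_\xi\log\Lambda(y)+C\eta r^2\|\xi\|_2^2/\ell^2\big\}. \tag{7}
$$

The next proposition is the core of the argument. Let $F_0(z)=1/(1+e^{-z})$.

**Proposition 4.4.** $\ \sup_z|\mathbb Q(\log(A/B)\le z)-F_0(z)|\le C\eta$.

*Proof.* **Step 1: a test function.** Fix $z$ and put $u=F_0(z)$. By Proposition 4.3, we can choose $\delta=C\eta\le1$ so that $[\log A]$ and $[\log B]$ are at most $\delta/4$ on $\mathcal G$. Define

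$$
f=\big\{((1-u)A)^{-1/\delta}+(uB)^{-1/\delta}\big\}^{-\delta},\qquad \omega=F_0\Big(\frac{z-\log(A/B)}\delta\Big).
$$

On $\mathcal G$, the sum $\Sigma$ in braces satisfies $[\Sigma]\le(e^{1/4}-1)\Sigma$. Hence $[\log\Sigma]\le1$ and $[\log f]\le\delta$. Since $f\le\min(A,B)$, it follows that

$$f\le2\Lambda,\qquad[f]\le4\delta\Lambda\qquad\text{on }\mathcal G. \tag{8}$$

Let $\mathcal TF=\partial_vF-TF$. Because $\partial_vT=1$, we have $\mathcal T\Psi_r=\partial_r\Psi_r$. Thus $\mathcal TA=\Lambda-\Psi_{-a}$ and $\mathcal TB=\Psi_a-\Lambda$. As $f$ is homogeneous of degree one in $(A,B)$,

$$\mathcal Tf=(1-u)\omega^{1+\delta}\,\mathcal TA+u(1-\omega)^{1+\delta}\,\mathcal TB.$$

On $\mathcal G$ we have $\Psi_{\pm a}\le e^{-a^2/4}\le\eta\Lambda$. Also $0\le t-t^{1+\delta}\le\delta$ for $t\in[0,1]$. Consequently

$$|\mathcal Tf-\Lambda(\omega-u)|\le C\eta\Lambda\qquad\text{on }\mathcal G. \tag{9}$$

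**Step 2: the correction terms.** Let $q_{ik}$ and $\mathcal D_i$ be the coefficients and operator of Lemma 4.2 for $\epsilon_i$, acting on the $i$th error. Then

$$
\sum_{i\in R}\mathcal D_if=\sqrt V\,\mathcal Tf-\sum_{k=1}^m\sum_{i\in R}q_{ik}\epsilon_i\,\partial_{y_i}^kf. \tag{10}
$$

Since $\partial_{y_i}=\sum_{J\ni i}\partial_{x_J}$, the last inner sum equals

$$
\sum_{J_1,\dots,J_k\in\mathcal J}\partial_{x_{J_1}}\cdots\partial_{x_{J_k}}f\ \sum_{i\in J_1\cap\dots\cap J_k}q_{ik}\epsilon_i.
$$

Let $\mathcal G'$ be the part of $\mathcal G$ on which, for all $1\le k\le m$ and all $J_1,\dots,J_k$,

$$\Big|\sum_{i\in J_1\cap\dots\cap J_k}q_{ik}\epsilon_i\Big|\le14k\,10^k\sqrt{V\ell}.$$

There are at most $e^{k\ell}$ tuples of length $k$. Bernstein's inequality with $t=9k\ell$, together with (5), gives $\mathbb Q(\mathcal G'^c)\le Ce^{-6\ell}$.

On $\mathcal G'$, the double sum in (10) is bounded in absolute value by

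$$
14\sqrt{V\ell}\,[f]\sum_{k=1}^m\frac{k\,10^kk!}{(160m)^k}\le\frac{C\sqrt{V\ell}}m[f]\le C\sqrt V\eta\Lambda. \tag{11}
$$

Here we used $k!\le m^{k-1}$ and (8).

**Step 3: taking expectations.** Let $\mathcal H_i$ be the event that $|\epsilon_i|\le\rho/4$ and that some $y^*\in\mathcal G$ agrees with $Y$ outside coordinate $i$. The second condition does not involve $\epsilon_i$, and $\mathcal G'\subset\mathcal H_i$.

Fix the other coordinates, and suppose such a $y^*$ exists. We have $|y_i^*-\mu_i|\le\rho/4$. So by (8), $f$ extends holomorphically in the $i$th error to the disc of radius $\rho$ about zero, and is bounded there by $6\Lambda(y^*)\le6$. Lemma 4.2 yields

$$|\mathbb E[\mathcal D_if;\mathcal H_i]|\le C\rho2^{-m}.$$

It also yields $|\mathcal D_if|\le6\rho\Lambda(y^*)\le12\rho\Lambda(Y)$ on $\mathcal H_i$, because $[\Lambda]\le\Lambda/2$ at $y^*$. Summing over $i$ gives

$$
\Big|\mathbb E\Big[\sum_{i\in R}\mathcal D_if;\mathcal G'\Big]\Big|\le Cn\rho\big\{2^{-m}+\pi_R\mathbb Q(\mathcal G'^c)\big\}\le C\pi_Re^{-\ell}.
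$$

Divide by $\pi_R\sqrt V$ and apply (9)–(11). Since $|\omega-u|\le1$ everywhere, we obtain $|\mathbb E_{\mathbb Q}\omega-u|\le C\eta$.

**Step 4: removing the smoothing.** Let $F$ be the distribution function of $\log(A/B)$ under $\mathbb Q$. Put $H=F-F_0$, and let $\zeta$ have distribution function $F_0$. Then $\mathbb E_{\mathbb Q}\omega=\mathbb EF(z-\delta\zeta)$. As $F_0$ is $\frac14$-Lipschitz, Step 3 gives $\sup_z|\mathbb EH(z-\delta\zeta)|\le C\eta$.

We finish with the classical smoothing argument. If $H(z_0)>0$, then $H\ge H(z_0)-\delta$ on $[z_0,z_0+4\delta]$. Since $\mathbb P(|\zeta|\le2)\ge3/4$,

$$C\eta\ge\mathbb EH(z_0+2\delta-\delta\zeta)\ge\tfrac34H(z_0)-\delta-\tfrac14\|H\|_\infty.$$

If $H(z_0)<0$, the interval $[z_0-4\delta,z_0]$ gives the same bound with $|H(z_0)|$. Taking the supremum over $z_0$ shows that $\|H\|_\infty\le C\eta$. $\square$

We can now state the main theorem, in the original units and with no restriction on $\eta$. The weights may be any nonnegative functions of the data and the fitted tree. For $\kappa\ge1$, let

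$$
\mathcal A_\kappa=\Big\{\max_{i\in R}w_i\le(26b\ell)^2,\quad\max_{J\in\mathcal J}\Big|\sum_{i\in J}(w_i-\sigma_i^2)\Big|\le\kappa b\sqrt{V\ell}\Big\}.
$$

This event requires accurate partial sums of the weights. The individual weights need not be consistent.

**Theorem 4.5.** *Assume (1). For every design, mean vector, tree $\bar s$, leaf $R$, value of $Y_{R^c}$ and $\kappa\ge1$,*

$$
d(w):=\sup_{u\in[0,1]}\Big|\mathbb P\big[U_w(\mu_R)\le u\mid\bar S=\bar s,\,Y_{R^c}\big]-u\Big|\le C\kappa\eta+\mathbb Q(\mathcal A_\kappa^c).
$$

*In particular, $d(w)\le C\eta$ for $w_i=\sigma_i^2$.*

The conditional coverage of $\widehat C_R$ therefore differs from $1-\alpha$ by at most $2d(w)$.

### 4.3 Inference using the pivot

We first give weights that can be computed from the data. The use of squared residuals follows White (1980). Write $\|\cdot\|_R$ for the Euclidean norm over the indices in $R$.

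**Corollary 4.6.** *Assume (1).*

*(a) Let $w_i=(Y_i-\hat\mu_i)^2$, where $\hat\mu$ is any estimate, possibly from the same data, with entries in $[\min_iY_i,\max_iY_i]$. Then for $\kappa\ge1$,*
$$d(w)\le C\kappa\eta+\mathbb Q\big(\|\hat\mu-\mu\|_R>\kappa b\sqrt\ell\big).$$

*(b) For $w_i=(Y_i-\bar Y_R)^2$,*
$$d(w)\le C\eta\Big(1+\frac{\|\mu-\mu_R\|_R}{b\sqrt\ell}\Big).$$

*(c) For Poisson responses, $b\ge1$ and $w_i=Y_i$, we have $d(w)\le C\eta$.*

Part (b) gives the full rate in the piecewise constant model of Bakshi et al. (2024), with neither normality nor known or equal variances.

The next result bounds $\ell$ for typical trees and removes the conditioning on $Y_{R^c}$. Let $\bar\eta_R$ denote (4) with $\ell$ replaced by $L\log(3np)$.

**Corollary 4.7.** *Assume (1) and $\max_i\mu_i-\min_i\mu_i\le b$. There is a set of trees of total probability at least $1-1/n$ with the following property. Given any tree $\bar s$ in the set, all leaves satisfy $\ell\le CL\log(3np)$ with conditional probability at least $1-3/n$. Hence, for each of its leaves,*

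$$
\sup_u\big|\mathbb P[U_w(\mu_R)\le u\mid\bar S=\bar s]-u\big|\le C\bar\eta_R.
$$

*This holds for the true variances, for the weights in Corollary 4.6(c), and for those in Corollary 4.6(b) when $\mu$ is constant on $R$.*

Finally, the intervals shrink whenever the error rate is small.

**Proposition 4.8.** *If $\kappa\eta\le c$, then with $\mathbb Q$-probability at least $1-C/n-\mathbb Q(\mathcal A_\kappa^c)$, every point of $\widehat C_R$ lies within $Cb\eta/(\alpha\ell)$ of $\bar Y_R$.*

## 5 Sharpness

The rate $n_R^{-1/2}$ cannot be improved. If each node has a single candidate, then $\Lambda=1$ and the pivot is $\Phi(T)$. For errors equal to $\pm1$ with equal probability, this has an atom of mass at least $cn_R^{-1/2}$.

For bounded depth, large leaves and $\ell=O(\log n)$, Theorem 4.5 gives validity when $\tau\sqrt n/\log^{5/2}n\to\infty$. This condition is optimal up to the logarithmic factor.

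**Theorem 5.1.** *Fix $\alpha,\delta\in(0,1)$, and let $\tau_n>0$ satisfy $\tau_n\sqrt n\to0$. Let the errors equal $\pm1$ with equal probability, and use the true variances as weights. For all large even $n$, there is a design with four binary predictors and a mean in $[-1,1]^n$ for which the depth-two RRT with $\tau_P=\tau_n$ has a tree $\bar s$ and a leaf $R$ satisfying*

$$
n_R\ge n/8,\qquad\mathbb P(\bar S=\bar s)\ge n^{-1/4},\qquad\mathbb P(\mu_R\in\widehat C_R\mid\bar S=\bar s)\le\delta.
$$

In the construction, two successive splits confine an integer-valued partial sum to a single value, while the pivot treats that sum as moving continuously with the leaf mean. We do not claim that the logarithmic powers in (4), or its rate for intermediate values of $\tau$, are optimal.

# Supplementary Material

## Supplement A: Proofs of the main results

**Proof of Lemma 4.1.** (i) The function $\lambda_j$ is a convolution of a log-concave density with the indicator of a convex cone. Convolutions of log-concave functions are log-concave (Prékopa, 1973). It is real-analytic because it is either a Gaussian convolution or a softmax probability.

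Since $[\lambda_j]_{g,\delta}/\delta$ is nondecreasing, it suffices to prove $[\lambda_j]_{g,\delta}\le C\{\lambda_j(g)+e^{-a^2}\}$ at $\delta=1/(32a)$. Label the winning split $1$. Below, "norm" means the sum of the absolute Taylor coefficients in $z$ at radius $\delta$, including the constant term.

For Gumbel noise, $\lambda_j(g+z)/\lambda_j(g)=e^{z_1}/\sum_sp_se^{z_s}$ for a probability vector $(p_s)$. Its norm is at most $e^\delta/(2-e^\delta)\le4$.

For Gaussian noise,

$$
\lambda_j(g+z)=\int\phi(t-z_1)\prod_{s\ne1}\Phi(t+g_1-g_s-z_s)\,dt.
$$

The norm of $\phi(x-z)$ is at most $\psi(x)=\phi(x)e^{|x|\delta+\delta^2/2}$. By integration, the norm of $\Phi(x-z)$ is at most $\Phi(x)+\delta\psi(x)$.

For $|x|\le4a$ and $0\le t\le4\delta$, we have $\psi(x)\le2\phi(x)\le4\phi(x+t)$. For $|x|>4a$, we have $\psi(x)\le e^{-8a^2}$, and the integral of $\psi$ over this set is at most $Ce^{-8a^2}$. Thus, for every $x$,

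$$\Phi(x)+\delta\psi(x)\le\Phi(x+4\delta)+e^{-8a^2}.$$

There are at most $e^{a^2}$ factors in the product, so the norm of $\lambda_j(g+z)$ is at most

$$
\int\psi(t)\Big\{\prod_{s\ne1}\Phi(t+4\delta+g_1-g_s)+2e^{-7a^2}\Big\}dt\le4\lambda_j(g)+Ce^{-7a^2}.
$$

The last step uses $\psi(t)\le4\phi(t+4\delta)$ for $|t|\le4a$.

(ii) Put $\beta_j=Ca\delta_j$. By (i), composition and submultiplicativity,

$$
\lambda+[\lambda\circ g]_{x,\delta}\le\prod_j(1+\beta_j)\prod_j(\lambda_j+\beta_je^{-a^2})\le e^{C\beta}(\lambda+C\beta e^{-a^2}),
$$

where we used $\lambda_j\le1$. This proves the first claim. For the second, apply it to $t\mapsto g+t(\tilde g-g)$ at $t=0$ with radius one. $\square$

**Proof of Proposition 4.3.** Let $y\in\mathcal G$ and $|r|\le a$. All entries of $y+rv$ are at most $C\ell$ in absolute value. By (6), at this point

$$[g^j_s]\le C(\ell\rho+\rho^2)/h_j\le C\ell^2/h_j.$$

Lemma 4.1(ii) gives $[\Lambda]\le C\eta(\Lambda+e^{-a^2})$ at $y+rv$. At $r=0$ this is $[\Lambda]\le C\eta\Lambda$.

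For $|r|\le V^{-1/2}$, adding $rv$ moves each $x_J$ by at most one, and $|rT|+r^2/2\le C$. Hence $\Psi_r\ge c\Lambda(y)$ for these $r$. It follows that $A,B\ge c\Lambda(y)/\sqrt V\ge ce^{-13\ell}$.

For $|r|\le a$ we also have $[e^{-rT}]=e^{-rT}(e^{2\rho|r|/\sqrt V}-1)\le C\eta e^{-rT}$. Therefore

$$[\Psi_r]\le C\eta\big(\Psi_r+e^{-a^2-rT-r^2/2}\big).$$

The last exponential satisfies

$$\int_{\mathbb R}e^{-a^2-rT-r^2/2}\,dr\le Ce^{-a^2+72\ell}\le C\min(A,B). \tag{12}$$

Integrating over $r$ gives the bounds on $[A]$ and $[B]$.

At $y$, each $\lambda_j$ is at least $\Lambda\ge e^{-a^2}$, so Lemma 4.1(i) gives $\|\nabla\log\lambda_j\|_1\le Ca$. Each $g_s^j(y+r\xi)$ is quadratic in $r$. By Cauchy–Schwarz, its leading coefficient lies in $[0,\|\xi\|_2^2/h_j]$. Bound each concave function $\log\lambda_j$ by its tangent plane at $g^j(y)$ and sum over $j$. This proves (7), since $a\sum_jh_j^{-1}\le48\eta/\ell^2$.

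Finally, $\|v\|_2\le1$. Thus (7) gives $\Psi_r\le\Lambda(y)e^{\gamma r-r^2/4}$ for some real $\gamma$ that does not depend on $r$. Integrating over a half-line on which $\gamma r\le0$ yields $\min(A,B)\le2\Lambda(y)$. $\square$

**Proof of Theorem 4.5.** Use the normalization of Section 4.2. We may assume $\kappa\eta\le c$. Work on $\mathcal G\cap\mathcal A_\kappa$ and put $\hat v=w/\sqrt V$. Substituting $t=r/\sqrt V$ in (3) gives $U_w(\mu_R)=\hat A/(\hat A+\hat B)$, where $\hat A$ and $\hat B$ are the integrals over the negative and positive half-lines of

$$\hat\Psi_r=\Lambda(Y+r\hat v)\exp\{-rT-r^2|w|/(2V)\}.$$

We have $\big||w|/V-1\big|\le\kappa\sqrt{\ell/V}$ and $\|\hat v\|_\infty\le C\sqrt\ell$.

Let $|r|\le a$. The entries of $Y+r\hat v$ and $Y+rv$ are at most $C\ell$ in absolute value, and their sums over any $J\in\mathcal J$ differ by at most $a\kappa\sqrt\ell$. By (6), the corresponding gains differ by at most $C\kappa\ell^2/h_j$. Also $r^2\big||w|/V-1\big|\le C\kappa\eta$. Lemma 4.1(ii) now gives

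$$|\hat\Psi_r-\Psi_r|\le C\kappa\eta\big(\Psi_r+e^{-a^2-rT-r^2/2}\big).$$

For $|r|>a$, the bounds $|T|\le a/4$ and $|w|\ge3V/4$ give $\hat\Psi_r\le e^{-r^2/8}$. These tails contribute at most $Ce^{-288\ell}\le C\eta\min(A,B)$.

Together with (12), this shows that $|\hat A/A-1|+|\hat B/B-1|\le C\kappa\eta$. Hence $F_0^{-1}(U_w(\mu_R))$ is within $C\kappa\eta$ of $\log(A/B)$ on $\mathcal G\cap\mathcal A_\kappa$. Proposition 4.4, inequality (5) and the Lipschitz continuity of $F_0$ complete the proof. $\square$

## Supplement B: Proofs for Section 4.3

**Proof of Corollary 4.6.** For (a), use the same normalization and assume $\kappa\eta\le c$. Let $\xi_i=\epsilon_i^2\mathbf 1\{|\epsilon_i|\le12\ell\}$. For $k\ge2$,

$$\mathbb E\xi_i^k\le(12\ell)^{k-2}\,\mathbb E|\epsilon_i|^{k+2}\le\tfrac12k!\,(12\sigma_i^2)(24\ell)^{k-2}.$$

Moreover, $\sum_{i\in R}|\sigma_i^2-\mathbb E\xi_i|\le Cne^{-3\ell}\le C$. Apply Bernstein's inequality with $t=9\ell$ to each $J\in\mathcal J$. Outside an event of $\mathbb Q$-probability $Ce^{-6\ell}$, the data lie in $\mathcal G$ and

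$$\max_{J\in\mathcal J}\Big|\sum_{i\in J}(\epsilon_i^2-\sigma_i^2)\Big|\le C(\sqrt{V\ell}+\ell^2)\le C\sqrt{V\ell}.$$

In particular, $\|\epsilon\|_R^2\le CV$. If also $\|\hat\mu-\mu\|_R\le\kappa\sqrt\ell$, then

$$\sum_{i\in R}|w_i-\epsilon_i^2|\le2\kappa\sqrt\ell\,\|\epsilon\|_R+\kappa^2\ell\le C\kappa\sqrt{V\ell}.$$

On $\mathcal G$ the range of $Y$ is at most $26\ell$, so $\mathcal A_{C\kappa}$ holds. Theorem 4.5 gives (a).

Part (b) follows from (a) and (5), because on $\mathcal G$

$$\|\bar Y_R-\mu\|_R\le\|\mu-\mu_R\|_R+|T|\sqrt{V/n_R}\le\|\mu-\mu_R\|_R+12\sqrt\ell.$$

For (c), work in the original units, where $w_i-\sigma_i^2=\epsilon_i$, and assume $\eta\le c$. Bernstein's inequality with $t=9\ell$ gives $\max_J|\sum_{i\in J}\epsilon_i|\le14\sqrt{V\ell}$ outside an event of $\mathbb Q$-probability $2e^{-7\ell}$. On $\mathcal G$ we have $w_i\le b^2+12b\ell$. Hence $\mathbb Q(\mathcal A_{14}^c)\le C\eta$. $\square$

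**Proof of Corollary 4.7.** There are at most $(2np)^L$ possible root-to-leaf paths of length $L$. For each one, the probability that it is selected and has $\pi_R<t$ equals $\mathbb E[\pi_R;\pi_R<t]\le t$. Take $t=(4np)^{-L}n^{-2}$ and sum over paths and lengths. The total is at most $n^{-2}$.

By Bernstein's inequality, $\max_i|\epsilon_i|\le Cb\log(3n)$ outside an event of probability $2n^{-2}$. So the event $\mathcal E$ that some leaf has $\ell>CL\log(3np)$ has probability at most $3n^{-2}$. By Markov's inequality, the trees with $\mathbb P(\mathcal E\mid\bar S=\bar s)>3/n$ have total probability at most $1/n$. For any other tree, average the bound $d(w)\le\min(1,C\eta)$ over the conditional law of $Y_{R^c}$, and use $1/n\le\bar\eta_R$. $\square$

**Proof of Proposition 4.8.** Normalize as before and work on $\mathcal G\cap\mathcal A_\kappa$. Then $V/2\le|w|\le2V$ and $\|\hat v\|_2^2\le C\ell^2$. Put $K=\eta\sqrt V/\ell\ge1$.

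For $|r|\le1$, adding $r\hat v$ changes each gain (6) by at most $C\ell\sqrt V|r|/h_j$. By Lemma 4.1(ii),

$$|\Lambda(Y+r\hat v)/\Lambda(Y)-1|\le CK|r|\qquad\text{for }|r|\le c/K.$$

Inequality (7) then gives $\Lambda(Y+r\hat v)\le\Lambda(Y)e^{CK|r|+r^2/8}$ for all $r$.

Suppose $n_R(\bar Y_R-\theta)/\sqrt V\ge MK$, with $M$ larger than an absolute constant. In the variable $r=t\sqrt V$, the integral in (3) over the positive half-line is at most $2\Lambda(Y)/(MK)$. The integral over $[-c/K,0]$ is at least $c\Lambda(Y)/K$. Thus $1-U_w(\theta)\le C/M$, which excludes $\theta$ from $\widehat C_R$ once $M>2C/\alpha$.

The other side is symmetric. Every $\theta\in\widehat C_R$ therefore satisfies $|\bar Y_R-\theta|\le CK\sqrt V/(\alpha n_R)\le C\eta/(\alpha\ell)$. $\square$

## Supplement C: Proof of Theorem 5.1

**Construction.** Write $n=8N+k$, choosing $k\to\infty$ so that $\gamma=k/\sqrt N\to0$ and $\tau_n\sqrt n=o(\gamma)$. The integer $k$ is even. For a constant $\beta>0$ to be chosen, form four groups of observations.

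| Group | $E_0$ | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|---|
| Size | $k$ | $N$ | $3N$ | $4N$ |
| Mean | $0$ | $-1$ | $1-\beta/\sqrt N$ | $-\frac12-\frac2k$ |

The four predictors are the indicators of $E_3$, $E_0\cup E_3$, $E_0\cup E_1$ and $E_1$. Each supplies one candidate at any node where it is not constant. Let $\bar s$ split the root on the first predictor, and split $P=E_0\cup E_1\cup E_2$ on the third. The node $E_3$ has no candidates. Take $R=E_0\cup E_1$.

**The selection event.** We work with reductions in the sum of squares, on which scale the randomization has size $o(\gamma)$. Up to $o_P(N)$, the four reductions at the root are $2N$, $2N$, $8N/7$ and $8N/7$. At $P$, those of the last three predictors are $0$, $3N$ and $3N$. So only one comparison at each node is close.

Let $M=\sum_{i\in E_0}Y_i$, an even integer. Let $Z_j=\sqrt N\,\bar\epsilon_{E_j}$ for $j=1,2,3$, and put $Z'=Z_3+(Z_1+3Z_2-3\beta)/4$.

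Merging groups of sizes $n_1,n_2$ raises the sum of squares by $n_1n_2/(n_1+n_2)$ times the squared difference of their means. Hence the advantage of the first predictor over the second at the root, and that of the third over the fourth at $P$, are

$$
\begin{aligned}
\Delta_1&=(\bar Y_{E_1\cup E_2}-\bar Y_{E_3})(2M+2-\gamma Z')+O(\gamma^2),\\
\Delta_2&=(\bar Y_{E_2}-\bar Y_{E_1})\{\gamma(Z_1+Z_2-\beta)-2M\}+O(\gamma^2).
\end{aligned}\tag{13}
$$

The remainders are uniform over bounded response vectors. The leading factors tend in probability to $1$ and $2$, and both exceed $1/2$ outside an event of probability $Ce^{-cN}$.

Outside that event, selection of $\bar s$ forces $-1-\gamma\Xi\le M\le\gamma\Xi$. Here $\Xi\ge0$ depends only on the $Z_j$ and the randomization, and $\mathbb E\Xi=O(1)$. In particular, $\Xi$ is independent of $M$. The interval contains at most $2\gamma\Xi$ nonzero even integers, each with probability at most $\mathbb P(M=0)\asymp k^{-1/2}$. Therefore

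$$\mathbb P(\bar S=\bar s,\,M\ne0)=o(k^{-1/2}).$$

Given $M=0$, (13) shows that $\Delta_1\to2$ in probability and $\Delta_2/\gamma=2(Z_1+Z_2-\beta)+o_P(1)$. Selection then agrees with $\{Z_1+Z_2>\beta\}$ up to an event of vanishing probability. It follows that $\mathbb P(\bar S=\bar s)\asymp k^{-1/2}$, which eventually exceeds $n^{-1/4}$.

Given $\bar S=\bar s$, we thus have $M=0$ with probability tending to one. Moreover, $(Z_1,Z_2)$ converges in law to independent $\zeta_1\sim\mathcal N(0,1)$ and $\zeta_2\sim\mathcal N(0,1/3)$, conditioned on $\zeta_1+\zeta_2>\beta$.

**The pivot.** All limits below are conditional on $\bar S=\bar s$. Here $v=\mathbf 1_R/\sqrt{n_R}$ and $T=Z_1+o_P(1)$.

Fix $r<0$. Replacing $Y$ by $Y+rv$ adds $\gamma r(1+o(1))$ to $M$ and $r+o(1)$ to $Z_1$. By (13), $\Delta_1$ still tends to $2$, while

$$\Delta_2/\gamma=2(Z_1+Z_2-\beta-r)+o_P(1)\ge2|r|-o_P(1).$$

Hence $\Lambda(Y+rv)\to1$ in probability for every $r<0$. Since $T$ is tight and $\Lambda\le1$,

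$$
U_w(\mu_R)\ge\int_{-\infty}^0\Lambda(Y+rv)\phi(T+r)\,dr=\Phi(Z_1)-o_P(1).
$$

The limit superior of the conditional coverage is therefore at most

$$\mathbb P\{\Phi(\zeta_1)\le1-\alpha/2\mid\zeta_1+\zeta_2>\beta\}.$$

Given $\zeta_1+\zeta_2=t$, the variable $\zeta_1$ has law $\mathcal N(3t/4,1/4)$. So this probability tends to zero as $\beta\to\infty$, and a large fixed $\beta$ makes it smaller than $\delta$. $\square$
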